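\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Fl}{\mathcal{S}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Tl}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ib}{\mathbf{1}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\lbh}{\hat{\boldsymbol{\ell}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\st}{$s$-$t$}
\newcommand{\combwm}{\textsc{CombWM}}

\title{Lossy Compression of Decision Sets on Planar Networks:\\
Adversarial Bandits and a PTAS for Longest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We study the adversarial combinatorial multi-armed bandit (CMAB) problem whose decision set consists of the simple \st\ paths of an undirected planar network with $d$ edges. Exact compression of this set is efficient on narrow networks. We show that lossy compression is efficient on every planar network. In time $d^{O(1/\eps)}$ we build a circuit for a family of paths such that any \st\ path can be replaced by a random member of the family, with each edge changing its status with probability at most $\eps$. This gives a polynomial-time approximation scheme (PTAS) for the maximum-weight path and cycle problems on planar graphs, for which we know of no earlier constant-factor approximation. It also gives a polynomial-time bandit algorithm with $O(\sqrt T)$ approximate regret. The compression comes from subgraphs of treewidth $O(\eps^{-1}\log d)$, and this width is nearly optimal.
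\end{abstract}

\section{Introduction}

In the adversarial \emph{combinatorial multi-armed bandit} (CMAB) problem, a player repeatedly selects a set of arms from a \emph{decision set} and sees only the total cost of the selection. A central example is the \emph{online shortest path} (OSP) problem, where the arms are the edges of a network and the player selects a simple \st\ path. The decision set is usually exponentially large.

Sakaue, Ishihata, and Minato~\cite{sakaue} addressed this by running exponential weights on a \emph{zero-suppressed binary decision diagram} (ZDD) of the decision set. Their algorithm, \combwm, takes polynomial time on networks of bounded pathwidth. They tested it on undirected $3\times m$ grids with losses of both signs. Square grids and other planar networks can have pathwidth $\Theta(\sqrt d)$, however, and exact compression cannot be extended to all planar networks. With negative losses, the best path in hindsight is a \emph{longest} path, which is NP-hard to find in planar graphs~\cite{gjt}. We therefore ask whether a small part of the decision set can be compressed and still stand in for the whole, for all losses at once.

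The usual tool for approximation on planar graphs is Baker's layering technique~\cite{baker}, which sacrifices an $\eps$ fraction of the layers and treats the remaining bands separately. It does not apply directly to simple paths. A path may cross the sacrificed layers arbitrarily often, and its fragments must be joined again without using any vertex twice. Moreover, a sacrificed layer may be the only access to a region that holds most of the weight.

In this paper we overcome both difficulties. We compute a short list of subgraphs of treewidth $O(\eps^{-1}\log d)$, each with a set of \emph{free} edges. Every \st\ path can be moved into any one of these subgraphs by changing free edges only, and each edge is free for at most an $\eps$ fraction of the list (Theorem~\ref{thm:main}). The dependence on $d$, which is absent from Baker's technique, cannot be avoided (Theorem~\ref{thm:lower}).

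The paths in these subgraphs have a compressed representation of size $d^{O(1/\eps)}$. Optimizing over it gives a PTAS for the longest path and longest cycle problems on planar graphs, with arbitrary non-negative weights (Theorem~\ref{thm:ptas}). Since the representation does not depend on the weights, we can also run \combwm\ on it (Theorem~\ref{thm:regret}). The constants in the exponent are large, so these results establish tractability and are not yet a practical method.

\section{Related work}

Efficient adversarial CMAB algorithms with optimal or nearly optimal regret are now known for paths in directed acyclic graphs~\cite{maiti} and for $m$-sets~\cite{mset}. Regret of order $\sqrt T$ is also attainable with an exact linear optimization oracle; see, e.g.,~\cite{wei}. For simple paths with signed losses, such an oracle is NP-hard to implement. Reductions that use an approximation oracle~\cite{kkl} need the offline algorithm that we supply here. Unconditional limits on exact compression for connectivity problems are proved in~\cite{kluk}.

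On general graphs, the longest path problem has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$~\cite{kmr}. If the optimum is $L$, a path of length $\exp(\Omega(\sqrt{\log L}))$ can be found in polynomial time~\cite{gabow}. For planar graphs there are subexponential exact algorithms~\cite{dorn}, and there are approximations for special classes such as solid grid graphs~\cite{solid}. To our knowledge, no polynomial-time constant-factor approximation was known for all planar graphs, even without weights.

Our proof builds on the theory of irrelevant vertices~\cite{adler,rs}. From it we take the idea of minimizing the number of edges outside a system of nested cycles, as well as one theorem that we use as a black box. The closest earlier work is by Gahlawat, Rathod, and Zehavi~\cite{grz}. They reroute a planar cycle through $k$ terminals within $O(\log k)$ nested cycles, and obtain an exact parameterized algorithm. Our Lemma~\ref{lem:cross} uses the same phenomenon: parallel pieces of a single path can be simplified. We prove it for branching systems of cycles and combine it with a rule for freeing edges whose cost telescopes over all scales. This is what makes the running time polynomial. Lemma~\ref{lem:avoid} is a simple form of combing a linkage in an annulus~\cite{comb}. The dynamic program in Section~\ref{sec:circuit} follows~\cite{dorn}, and the regret analysis on the compressed set follows~\cite{dani,sakaue}.

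\section{Adversarial CMAB on planar networks}

Let $G=(V,E)$ be a simple undirected graph with a fixed drawing in the plane and $d:=|E|\ge2$ edges. Fix distinct vertices $s$ and $t$. The decision set $\Fl\subseteq2^E$ consists of the edge sets of the simple \st\ paths, and we assume that it is nonempty. We write $\ib_X$ for the indicator vector of $X\subseteq E$, and $\sd$ for symmetric difference.

In round $\tau=1,\dots,T$, the adversary picks $\lb_\tau\in\R^E$, possibly depending on earlier rounds, such that $|\lb_\tau^\top\ib_X|\le1$ for all $X\in\Fl$. The player picks $X_\tau\in\Fl$ and observes only $c_\tau:=\lb_\tau^\top\ib_{X_\tau}$. The expected regret against $X\in\Fl$ is
\[
\overline{\mathrm R}_T(X):=\E\Bigg[\sum_{\tau=1}^T\lb_\tau^\top(\ib_{X_\tau}-\ib_X)\Bigg].
\]
Throughout, $0<\eps\le1/2$. Running times count arithmetic operations, and $O(\cdot)$ hides only absolute constants.

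\section{Proposed algorithm for sparsifying planar networks}\label{sec:alg}

Algorithm~\ref{alg:sparsify} constructs the subgraphs. We first define the terms that it uses.

\paragraph{Levels and rings.}
Let $G^{(0)}:=G$. The vertices on the outer face of $G^{(j)}$ have \emph{level} $j$, and deleting them gives $G^{(j+1)}$. A \emph{ring} of level $j$ is a cycle contained in the boundary of the outer face of $G^{(j)}$. Each ring of level $j+1$ lies strictly inside exactly one ring of level $j$, so the rings form a forest (Lemma~\ref{lem:basic}).

We write $[C]$ for the closed disc bounded by a ring $C$. The ring \emph{encloses} the edges drawn in $[C]$, and $N(C)\ge3$ is their number. For an edge $e$ and $j\ge0$, let $N_j(e):=N(C)$ if a ring $C$ of level $j$ encloses $e$, and let $N_j(e):=1$ if there is no such ring. For $j<0$, let $N_j(e):=d$. Thus $N_j(e)$ is non-increasing in $j$.

\paragraph{Free and fixed edges.}
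Let $\beta:=2000$ and $g:=2r+2$, where $r$ is an absolute constant specified after Lemma~\ref{lem:cross}. An integer $i\ge0$ is a \emph{calm} level for $e$ if
\begin{equation}\label{eq:calm}
N_{i-D}(e)\le2^{D/\beta}N_{i+D}(e)\qquad\text{for all integers }D\ge1.
\end{equation}
It is \emph{safe} for $e$ if $i$ and $i+g$ are calm for $e$ and $N_i(e)<2N_{i+g}(e)$. Given a period $W$ and an offset $a$, the \emph{cut levels} are $a,a+W,a+2W,\dots$. An edge is \emph{fixed} if every cut level is safe for it, and \emph{free} otherwise. A ring is \emph{active} if it encloses a fixed edge.

\paragraph{Zones.}
Let $C$ be a ring at a cut level $i$, and suppose first that it is active. Every fixed edge $e$ enclosed by $C$ has $N_{i+g}(e)>N(C)/2>1$. Hence all these edges are enclosed by the same ring $C^*$ of level $i+g$. Let $C=C_0,C_1,\dots,C_g=C^*$ be the chain of rings from $C$ to $C^*$. The \emph{zone} of $C$ is the closed annulus between $C$ and $C^*$. If $C$ is not active, its zone is $[C]$. In both cases, $Z_C$ denotes the subgraph induced by the vertices in the interior of the zone.

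We call $C$ \emph{visible} if $i=a$, or if $C$ lies inside $B^*$ for an active ring $B$ of level $i-W$. Active rings at cut levels are visible. The zones of distinct visible rings have disjoint interiors and share no edge.

\begin{algorithm}[htb]
\caption{\textsc{Sparsify}$(G,s,t,\eps)$}\label{alg:sparsify}
\begin{algorithmic}[1]
\STATE Choose edges $e_s$ and $e_t$ incident with $s$ and $t$, respectively
\STATE $u\gets(12\beta+g)\log_2d$, \ $W\gets\lceil3u/\eps\rceil$
\STATE $F_a\gets$ the set of free edges for offset $a$ \ ($W\le a<2W$)
\STATE $\Al\gets\{a\mid W\le a<2W,\ e_s,e_t\notin F_a\}$
\FOR{$a\in\Al$}
\FOR{each cut level $i$ and each visible ring $C$ of level $i$}
\STATE Delete from $Z_C$ all vertices of level greater than $i+g+r$\label{step:deep}
\WHILE{$C$ is active and $Z_C$ has $2r+1$ disjoint paths from $C_1$ to $C_{2r+1}$}
\STATE Trim these paths so that they meet $C_1\cup C_{2r+1}$ only at their ends
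\STATE Delete from $Z_C$ a vertex of $C_{r+1}$ that lies on one of them\label{step:mid}
\ENDWHILE
\ENDFOR
\STATE $H_a\gets G$ minus the vertices deleted for offset $a$
\ENDFOR
\RETURN $\{(H_a,F_a)\mid a\in\Al\}$
\end{algorithmic}
\end{algorithm}

Levels and rings in the algorithm always refer to the original graph $G$. It has the following guarantee; the proofs of the next two theorems are in the supplementary material.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:sparsify} runs in time polynomial in $d$ and $1/\eps$. It returns a nonempty list of $O(\eps^{-1}\log d)$ pairs $(H_a,F_a)$ with the following properties.
\begin{enumerate}
\item[(i)] Each edge belongs to $F_a$ for at most $\eps|\Al|$ values of $a$.
\item[(ii)] For every $X\in\Fl$ and $a\in\Al$, there is an \st\ path $X^a$ in $H_a$ with $X\sd X^a\subseteq F_a$.
\item[(iii)] Each $H_a$ has treewidth $O(\eps^{-1}\log d)$.
\end{enumerate}
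\end{thm}

\begin{thm}\label{thm:lower}
For every $\eps$, there are arbitrarily large planar networks on which every nonempty list satisfying (i) and (ii) contains a subgraph of treewidth $\Omega(\kappa/\log\kappa)$, where $\kappa:=\eps^{-1}\log d$.
\end{thm}

Condition~\eqref{eq:calm} is the key to Theorem~\ref{thm:main}. Whenever three parallel pieces of a path are joined by three rungs, the path can be simplified, regardless of how the pieces are connected elsewhere. So if a path that cannot be simplified crosses a ring many times, its crossings must multiply exponentially with the distance from that ring. At a calm level, the regions that contain fixed edges branch too slowly to support this growth. On the other hand, $\log N_j(e)$ falls by at most $\log d$ in total, so only $O(\log d)$ levels fail to be calm for any one edge.

\section{\combwm\ on compressed decision sets}

Let $\Fl_\eps$ be the multiset union, over $a\in\Al$, of the families of \st\ paths in $H_a$. By Theorem~\ref{thm:main}, each $X\in\Fl$ satisfies
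\begin{equation}\label{eq:close}
\Bigg\|\frac1{|\Al|}\sum_{a\in\Al}\ib_{X^a}-\ib_X\Bigg\|_\infty\le\eps .
\end{equation}
We now compress $\Fl_\eps$ and use it for optimization and learning. We may assume $\eps\ge1/d$, since otherwise we can list all of $\Fl$ in time $d^{O(1/\eps)}$ and use it in place of $\Fl_\eps$. In particular, $\ln|\Fl_\eps|=O(d)$.

\subsection{Circuits for decision sets}\label{sec:circuit}

A \emph{circuit} computes a multiset of edge sets from inputs $\{\emptyset\}$ and $\{\{e\}\}$. A \emph{union} gate takes the multiset union of its children. A \emph{join} gate forms all sets $Y\cup Y'$ with $Y$ and $Y'$ taken from its two children, which must use disjoint sets of edges. A ZDD corresponds to a circuit in which each join has an input as one child. General joins appear in zero-suppressed sentential decision diagrams~\cite{zsdd}.

We claim that $\Fl_\eps$ has a circuit of size $d^{O(1/\eps)}$, which can be built within the same time bound. The \st\ paths of $H_a$ are the join of the path families of the blocks between $s$ and $t$. It therefore suffices to treat a $2$-connected block with terminals $s'$ and $t'$.

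Such a block has a sphere cut decomposition of width $w=O(\eps^{-1}\log d)$, computable in polynomial time~\cite{dorn,seymour}. This is a binary tree whose leaves are the edges. The edges below each non-root node are those drawn in a disc on the sphere whose boundary meets the graph only in vertices, at most $w$ of them. The root has no boundary vertices.

A \emph{partial solution} at a node is a set of disjoint paths formed by edges below it. Their ends must be boundary vertices or terminals, and the terminals must have degree at most one. Its \emph{signature} records the degrees of these vertices and the pairing of the ends. Apart from at most two pairs that contain a terminal, the pairing is non-crossing, so only $2^{O(w)}$ signatures occur.

The signatures at two siblings determine whether the union is a partial solution, and they determine its signature. We create one union gate for each signature that occurs, with one join below it for each pair of signatures that produces it. The desired family is the one at the root that pairs $s'$ with $t'$. This uses $2^{O(w)}d=d^{O(1/\eps)}$ gates and generates each path once. A union over $a\in\Al$ completes the circuit.

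\subsection{Finding long paths and cycles}

Replacing unions by maxima and joins by sums maximizes any linear function over $\Fl_\eps$.

\begin{thm}\label{thm:ptas}
Given a planar graph with non-negative edge weights, a simple \st\ path of weight at least $1-\eps$ times the maximum can be found deterministically in time $d^{O(1/\eps)}$. The same holds for paths with unspecified ends and for cycles.
\end{thm}

\begin{proof}
Let $X$ be an optimal \st\ path. By \eqref{eq:close}, the average weight of the paths $X^a\in\Fl_\eps$ is at least $1-\eps$ times that of $X$. For unspecified ends, try all pairs $s,t$. For cycles, try each edge $st$ together with an \st\ path in $G-st$.
\end{proof}

\subsection{Sampling and computing co-occurrence probabilities}

Give each edge a weight $w_e>0$. Replacing unions by sums and joins by products evaluates $\sum_X\prod_{e\in X}w_e$ at every gate. To sample $X$ with probability proportional to its weight, descend from the output. At a union, choose a child with probability proportional to its value. At a join, follow both children.

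The probability that $X$ contains two given edges follows by inclusion--exclusion from four evaluations, in which their weights are kept or set to zero. We thus have the two operations that \combwm\ needs.

The regret bound in~\cite{sakaue} depends on an eigenvalue associated with uniform exploration. To remove this dependence we explore with a \emph{$2$-approximate barycentric spanner}, as in~\cite{dani}. This is a linearly independent set of indicator vectors from $\Fl_\eps$ that generates all the others with coefficients in $[-2,2]$. It can be found with polynomially many linear optimizations~\cite{awerbuch}. Algorithm~\ref{alg:bandit} gives the resulting strategy.

\begin{algorithm}[htb]
\caption{\combwm\ on $\Fl_\eps$ with spanner exploration}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE $\nu\gets$ the uniform distribution on a $2$-approximate barycentric spanner of $\Fl_\eps$
\FOR{$\tau=1,2,\dots$}
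\STATE $\gamma_\tau\gets\min\{1/2,\sqrt{d^3/\tau}\}$, \ $\eta_\tau\gets\gamma_\tau/(4d^2)$
\STATE $q_\tau(X)\propto\exp\big(-\eta_\tau\sum_{j<\tau}\lbh_j^\top\ib_X\big)$ on $\Fl_\eps$, \ $p_\tau\gets(1-\gamma_\tau)q_\tau+\gamma_\tau\nu$
\STATE Play $X_\tau\sim p_\tau$ and observe $c_\tau$
\STATE $P_\tau\gets\E_{X\sim p_\tau}[\ib_X\ib_X^\top]$, \ $\lbh_\tau\gets c_\tau P_\tau^+\ib_{X_\tau}$ \ ($P_\tau^+$ is the pseudo-inverse)
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$ for $x\in\R$.

\begin{thm}\label{thm:regret}
On any planar network, Algorithm~\ref{alg:bandit} takes time $d^{O(1/\eps)}$ per round. For all $T$ and all $X\in\Fl$,
\[
\overline{\mathrm R}_T(X)\le
\eps\,\E\Bigg[\sum_{\tau=1}^T\Big(\sum_{e\in X}\ell_{\tau,e}^-+\sum_{e\notin X}\ell_{\tau,e}^+\Big)\Bigg]+O\big(d^{3/2}\sqrt T\big).
\]
\end{thm}

If the edges carry rewards, that is, $\lb_\tau\le0$, the player therefore earns a $1-\eps$ fraction of the expected reward of any path, up to $O(d^{3/2}\sqrt T)$. If $\|\lb_\tau\|_1\le1$, as in the OSP experiments of~\cite{sakaue}, the regret is at most $\eps T+O(d^{3/2}\sqrt T)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves this bound with $\eps=0$, because running it with all losses equal to $-1/d$ would find a longest \st\ path.

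\section{Conclusion}

We showed that the simple \st\ paths of every planar network have a lossy compression of polynomial size that serves all loss vectors at once. It yields a PTAS for maximum-weight paths and cycles on planar graphs. It also extends bandit learning on compressed decision sets from narrow networks to all planar networks, with an arbitrarily small approximation loss. We leave open whether the offline problems can be approximated in time $f(\eps)d^{O(1)}$, and whether the results extend to minor-free graphs.

\newpage
\begin{center}\textbf{\large Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{s:known} states the known results that we use, and Section~\ref{s:prelim} proves two elementary lemmas. Sections~\ref{s:main}, \ref{s:lower}, and \ref{s:regret} prove Theorems~\ref{thm:main}, \ref{thm:lower}, and \ref{thm:regret}. Disjoint paths or cycles are always vertex-disjoint.

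\section{Known results}\label{s:known}

\begin{thm}[Irrelevant vertices~\cite{rs}; see also~\cite{adler}]\label{thm:irr}
For every $p$ there is an integer $r(p)\ge1$ with the following property. Suppose that a plane graph $\Lambda$ contains at most $p$ disjoint paths joining prescribed pairs of terminals. Suppose also that $\Lambda$ has $r(p)$ disjoint cycles, each with a vertex $v$ strictly inside it and all terminals strictly outside it. Then $\Lambda-v$ contains disjoint paths joining the same pairs.
\end{thm}

\begin{thm}[\cite{bodlaender}]\label{thm:outer}
The vertices in $k$ consecutive levels of a plane graph induce a subgraph of treewidth at most $3k-1$.
\end{thm}

We also use two classical facts about sequences. Any $k^2+1$ distinct numbers contain a monotone subsequence of length $k+1$ (Erd\H os--Szekeres). A sequence on $k$ symbols with no subsequence $x,y,x,y$, where $x\ne y$, has at most $2k-1$ maximal constant runs (Davenport--Schinzel).

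\section{Preliminaries for the proofs}\label{s:prelim}

An edge is a \emph{ring edge} if it belongs to some ring.

\begin{lem}[Basic results]\label{lem:basic}
The following hold in every plane graph.
\begin{enumerate}
\item[(a)] A vertex has level greater than $j$ if and only if it lies strictly inside a ring of level $j$. The discs of two distinct rings of the same level share at most one point.
\item[(b)] Each vertex $v$ has a \emph{slit}: a curve from $v$ to the outer face that meets the graph only in $v$ and in one vertex of each lower level.
\item[(c)] Let $C$ be a ring. An edge drawn inside $C$ with an end on $C$ is not a ring edge. A path that joins two vertices of $C$ and is not contained in $C$ has an edge that is not a ring edge.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be the boundary of the outer face of $G^{(j)}$. Every edge of $B$ is incident with that face. Hence no edge of $B$ lies inside a cycle of $B$, and $B$ has no three internally disjoint paths with common ends. This proves the statement about discs. It also proves (c), because a connected set of ring edges lies in one level. Vertices of level less than $j$ lie in the outer face of $B$. Vertices of level greater than $j$ lie in its bounded faces, and so inside its cycles. This completes (a).

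For (b), let $v$ have level $j\ge1$. Some face of $G^{(j-1)}$ incident with $v$ is contained in the outer face of $G^{(j)}$. This face is bounded, so it is a face of $G$. It is not a face of $G^{(j)}$, so it is incident with a vertex of level $j-1$. Join $v$ to that vertex through the face and continue by induction.
\end{proof}

\begin{lem}\label{lem:six}
Consider the following perfect matchings on $\{0,\dots,5\}$:
\[
M_0:=\{05,14,23\},\qquad M_1:=\{01,25,34\},\qquad M_2:=\{03,12,45\}.
\]
If a perfect matching $M$ forms a single cycle with $M_0$, then it forms a single cycle with $M_1$ or with $M_2$.
\end{lem}

\begin{proof}
Two perfect matchings on six points form a single cycle exactly when they share no pair. The matchings $M_0,M_1,M_2$ partition the nine even--odd pairs, and $M$ contains one or three such pairs. If it contains one, it misses $M_1$ or $M_2$. If it contains three, it is a perfect matching of the $6$-cycle $M_1\cup M_2$, so it equals one of $M_1,M_2$ and misses the other.
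\end{proof}

Let $X$ be an \st\ path and let $C$ be a ring. A \emph{contact} is a component of the graph $X\cap C$; it is a path, possibly a single vertex. A \emph{door} is the arc of $C$ between two consecutive contacts; its edges and internal vertices are not on $X$. A contact that contains neither $s$ nor $t$ has two edges of $X$ attached to it. It is a \emph{crossing} of $C$ if one of these is drawn inside $C$ and the other outside.

Suppose that the edges are divided into free and fixed ones. We call $X$ \emph{taut} if no \st\ path that agrees with $X$ on the fixed edges has fewer non-ring edges.

\section{Proof for the sparsification algorithm}\label{s:main}

We prove four lemmas. The second is the main step.

\begin{lem}\label{lem:unsafe}
For each edge $e$, at most $u=(12\beta+g)\log_2d$ levels are not safe.
\end{lem}

\begin{proof}
The function $f(j):=\log_2N_j(e)$ is non-increasing and falls by $\log_2d$ in total. Each level $i$ that is not calm is the center of an interval $[i-D,i+D]$ over which $f$ falls by more than $D/\beta$. Choose one such interval for each of these finitely many levels. A minimal subfamily with the same union covers each real point at most twice, so its half-lengths satisfy $\sum D\le2\beta\log_2d$. Hence at most $\sum(2D+1)\le6\beta\log_2d$ levels are not calm.

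Also, $\sum_{i\ge0}(f(i)-f(i+g))\le g\log_2d$. So at most $g\log_2d$ levels have $N_i(e)\ge2N_{i+g}(e)$. Adding the bounds for the three conditions proves the claim.
\end{proof}

\begin{lem}\label{lem:cross}
There is an absolute integer constant $c_0$ with the following property. Divide the edges into free and fixed ones in any way such that $e_s$ and $e_t$ are fixed. Let $i\ge\beta\log_2d$ be calm for every fixed edge. Then a taut path has at most $c_0$ crossings of each ring of level $i$.
\end{lem}

\begin{proof}
Fix a taut path $X$ and a ring $O_0$ of level $i$. Let $O_D$ be its ancestor of level $i-D$. Let $m$ be the least positive integer with $N(O_m)\le2^{m/\beta}$. It exists and satisfies $\beta<m\le i$.

For $0\le D\le m-2$, let $\Tl_D$ consist of $O_0,\dots,O_D$ and all active rings in $[O_D]$ of level at most $i+D$. Let $\Phi_D$ be the total number of crossings of these rings. With $\theta:=576/577$, we will show that
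\begin{equation}\label{eq:growth}
\Phi_{D-1}\le\theta\,\Phi_D+O\big(D^28^{D/\beta}\big)\qquad(1\le D\le m-2).
\end{equation}
Rings are edge-disjoint, and a ring has no more contacts than edges. Thus $\Phi_{m-2}\le N(O_m)\le2^{m/\beta}$. Since $\theta\,8^{1/\beta}<1$, iterating \eqref{eq:growth} gives
\[
\Phi_0\le\theta^{m-2}2^{m/\beta}+O\Big(\sum_{D\ge1}D^2\theta^D8^{D/\beta}\Big)=O(1),
\]
which is the lemma. It remains to prove \eqref{eq:growth} for a given $D$.

\medskip\noindent\textbf{Step 1: A region with no fixed edge.}
Call the rings of $\Tl_D$ of level $i+D$ \emph{holes}. The holes and $O_D$ are the \emph{boundary rings}, and the other members of $\Tl_D$ are the \emph{inner rings}. All members of $\Tl_{D-1}$ are inner rings. Let $\Omega$ be $[O_D]$ minus the open discs bounded by the holes. The inner rings lie in $\Omega$ and are disjoint from the boundary rings.

Let $e$ be a fixed edge enclosed by $O_D$. By \eqref{eq:calm} and $D+1<m$,
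\[
N_{i+D+1}(e)\ge2^{-(D+1)/\beta}N(O_{D+1})>1.
\]
So $e$ and its ends lie strictly inside a hole. Consequently, every edge drawn in $\Omega$ is free. If $s$ or $t$ belongs to $\Omega$, it lies on $O_D$.

We also have $N_{i+D}(e)\ge2^{-D/\beta}N(O_D)$. Each active ring in $\Tl_D$ therefore encloses at least a $2^{-D/\beta}$ fraction of the edges in $[O_D]$. Hence $\Tl_D$ has at most $h:=2^{D/\beta}+1$ rings of each level.

\medskip\noindent\textbf{Step 2: Cutting the region open.}
Mark one vertex of each ring in $\Tl_D$, every vertex shared by two of these rings, and the vertices of $\{s,t\}\cap\Omega$. By Lemma~\ref{lem:basic}(a), we mark $O(Dh^2)$ vertices. Choose a slit for each, and let $\Sigma$ be the set of vertices of level at least $i-D$ on the slits. Then $|\Sigma|=O(D^2h^2)$.

Let $K$ be the subgraph of $G$ drawn in $\Omega$, with $\Sigma$ deleted. The exterior of $O_D$, the interiors of the holes, and the slits together form a connected unbounded set that avoids $K$. They therefore lie in the outer face of $K$.

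A \emph{strand} is a component of $X\cap K$ that contains a vertex of an inner ring. Let $b$ be the number of strands, and let $\Phi^{\rm bd}$ be the number of crossings of boundary rings. Orient $X$ from $s$ to $t$. The edge entering a strand either starts in $\Sigma$ or is drawn outside $\Omega$. In the second case the strand starts on a boundary ring and later leaves that ring within $\Omega$, so it starts with a crossing. Thus
\begin{equation}\label{eq:strands}
b\le\Phi^{\rm bd}+|\Sigma|.
\end{equation}

Both edges of $X$ attached to a strand $R$ run into the outer face of $K$. We can therefore extend $R$, along short pieces of these edges and through that face, to a simple closed curve $J_R$ that meets $K$ only in $R$. We call its two sides left and right.

\medskip\noindent\textbf{Step 3: The neighbors of a crossing.}
Let $x$ be a crossing of an inner ring. Its \emph{neighbors} are the contacts at the far ends of its two doors. Call $x$ \emph{regular} if $x$, its doors, and its neighbors all avoid $\Sigma$. At most $3h|\Sigma|$ crossings of inner rings are not regular. Each ring of $\Tl_D$ meets $\Sigma$, so a regular crossing differs from its neighbors.

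Let $x$ be a regular crossing on a strand $R$. Neither neighbor lies on $R$. Otherwise we could replace the subpath of $R$ between the ends of a door by that door. This changes only free edges and, by Lemma~\ref{lem:basic}(c), reduces the number of non-ring edges, although $X$ is taut.

Since $x$ is a crossing, its doors leave $J_R$ on opposite sides. Hence $x$ has a \emph{left neighbor} on a \emph{left strand} and a \emph{right neighbor} on a \emph{right strand}. These two strands lie on opposite sides of $J_R$, so they are distinct.

Join two strands if a door of a regular crossing runs between them. Distinct doors of this kind are internally disjoint, since they avoid $\Sigma$. The resulting simple graph is thus a minor of $G$, and its degrees satisfy $\sum_R\deg R\le6b$.

List the regular crossings along $R$. Their left strands contain no subsequence $R',R'',R',R''$ with $R'\ne R''$, because this would give two disjoint paths on one side of $J_R$ with interleaved ends. The same holds for the right strands. By the Davenport--Schinzel bound, the list splits into at most $2\deg R$ \emph{stretches}, within each of which both strands are constant. There are at most $12b$ stretches in total.

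\medskip\noindent\textbf{Step 4: A stretch has at most $48$ crossings.}
Suppose that a stretch has $49$. A contact has only two doors, so each of these crossings shares a neighbor with at most two others. We can therefore choose $17$ crossings with pairwise distinct neighbors. Applying the Erd\H os--Szekeres theorem twice gives three crossings $x_1,x_2,x_3$, in this order on $R$, with the following property. Their left neighbors $y_1,y_2,y_3$ occur monotonically on the left strand, and their right neighbors $z_1,z_2,z_3$ occur monotonically on the right strand.

These nine contacts are disjoint, since they avoid $\Sigma$. Contract each to a vertex. The three subpaths $X[y_1,y_3]$, $X[x_1,x_3]$, $X[z_1,z_3]$ and the six doors now form a subdivided $3\times3$ grid. Label $y_1,x_1,z_1,z_3,x_3,y_3$ by $0,\dots,5$. The three subpaths realize the matching $M_0$ of Lemma~\ref{lem:six}. The grid also contains disjoint paths that realize each of the other two matchings:
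\begin{align*}
M_1:&\quad y_1\,x_1,\qquad x_3\,z_3,\qquad z_1\,z_2\,x_2\,y_2\,y_3;\\
M_2:&\quad x_1\,z_1,\qquad y_3\,x_3,\qquad y_1\,y_2\,x_2\,z_2\,z_3.
\end{align*}

Close $X$ into a cycle with an auxiliary edge $st$, which need not be drawn. The part of this cycle outside the three subpaths pairs the six labeled vertices by a matching that forms a single cycle with $M_0$. By Lemma~\ref{lem:six}, one of the two replacements again gives a single cycle.

Remove the auxiliary edge and undo the contractions, routing within the contacts. The resulting \st\ path differs from $X$ only within $K$, and all its new edges are ring edges. It omits both edges of $X$ attached to $x_2$. One of these is not a ring edge, by Lemma~\ref{lem:basic}(c). This contradicts the tautness of $X$.

\medskip\noindent\textbf{Step 5: Counting.}
Let $\Phi^{\rm in}:=\Phi_D-\Phi^{\rm bd}$. Steps 3 and 4 and \eqref{eq:strands} give
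\[
\Phi^{\rm in}\le48\cdot12b+3h|\Sigma|\le576\,(\Phi_D-\Phi^{\rm in})+O(D^2h^3).
\]
Since $\Phi_{D-1}\le\Phi^{\rm in}$, this proves \eqref{eq:growth}.
\end{proof}

The constant $c_0$ does not depend on $r$ or $g$. We now set $r:=r(2c_0+1)$, using Theorem~\ref{thm:irr}. In the next two lemmas we fix $a\in\Al$, and the free edges are those of $F_a$. Note that $W\ge\beta\log_2d$ and $W>g+r$.

\begin{lem}\label{lem:avoid}
For every $X\in\Fl$, some \st\ path in $H_a$ agrees with $X$ on all fixed edges.
\end{lem}

\begin{proof}
We first show that, whenever the algorithm deletes a vertex $v$ from $Z_C$, the current $Z_C$ has $r$ disjoint cycles surrounding $v$ whose discs lie in the interior of the zone. For Step~\ref{step:deep}, take the rings of levels $i+g+1,\dots,i+g+r$ around $v$. They lie strictly inside a ring of level $i+g$ that is not $C^*$, and none of their vertices has been deleted.

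For Step~\ref{step:mid}, label the trimmed paths $R_0,\dots,R_{2r}$ in cyclic order, with $v\in R_r$. The paths $R_0$ and $R_{2r}$ split the annulus between $C_1$ and $C_{2r+1}$ into two closed discs. Let $\Delta$ be the one that contains $v$, and let $Y$ be the part of the current $Z_C$ drawn in $\Delta$. A curve in $\Delta$ from $v$ to the boundary of $\Delta$ meets every member of one of the following four lists:
\[
C_1,\dots,C_r;\qquad C_{r+2},\dots,C_{2r+1};\qquad R_0,\dots,R_{r-1};\qquad R_{r+1},\dots,R_{2r}.
\]
The listed rings are intact, so the curve meets $Y$ in at least $r$ points other than $v$. By Lemma~\ref{lem:basic}(b), applied to $Y$, the vertex $v$ has level at least $r$ in $Y$. By Lemma~\ref{lem:basic}(a), it is surrounded by $r$ disjoint cycles of $Y$. Their discs lie in $\Delta$, as required.

We may assume that $X$ is taut. Consider a visible ring $C$ of level $i$. Its zone contains no fixed edge. This is clear except for the edges of $C^*$, and these are free because they violate \eqref{eq:calm} at level $i+g$ with $D=1$. In particular, $s,t\notin Z_C$.

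Consider the part of $X$ drawn in the zone, and let $L_C$ be the union of its components that meet the original $Z_C$. These are disjoint paths with ends on the boundary of the zone. Each starts at $s$ or with a crossing of $C$ or $C^*$. Lemma~\ref{lem:cross}, applied at levels $i$ and $i+g$, shows that there are at most $2c_0+1$ of them.

Apply Theorem~\ref{thm:irr} in the graph $L_C\cup Z_C$, once for each deleted vertex and in the order of deletion. We obtain disjoint paths with the same pairs of ends that avoid all these vertices. The rest of $X$ meets $L_C\cup Z_C$ only at those ends. Substituting the new paths therefore gives an \st\ path, and it changes only edges in the zone.

The zones of visible rings share no edge, so this substitution leaves $L_B$ unchanged for every other visible ring $B$. Treating the visible rings one after another proves the lemma.
\end{proof}

\begin{lem}\label{lem:tw}
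The graph $H_a$ has treewidth $O(W)$.
\end{lem}

\begin{proof}
We first note the following property of each cut level $i$:
\begin{equation}\label{eq:deep}
\begin{gathered}
\text{every vertex of $H_a$ of level greater than $i+g+r$}\\
\text{lies in $[C^*]$ for an active ring $C$ of level $i$.}
\end{gathered}
\end{equation}
Indeed, by induction on the cut levels, the ring $C$ of level $i$ around such a vertex is visible. Step~\ref{step:deep} would have deleted the vertex unless $C$ is active and the vertex lies in $[C^*]$.

Let $C$ be an active ring at a cut level $i$. Let $Q_C$ be the component of the final $Z_C$ that contains $C_1$. By Menger's theorem, some $S_C\subseteq V(Q_C)$ with $|S_C|\le2r$ meets all paths from $C_1$ to $C_{2r+1}$ in the final $Z_C$. Let $I_C$ be the union of the vertex sets of the components of $H_a-S_C$ that meet $[C^*]$. Then $I_C$ contains all vertices of $H_a$ in $[C^*]$. It lies strictly inside $C$, and its neighbors outside $I_C$ belong to $S_C$.

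We show, starting from the deepest cut level, that $H_a[I_C\cup S_C]$ has a tree decomposition of width $O(W)$ in which some bag contains $S_C$. Let $B$ range over the active rings of level $i+W$ inside $C$. They lie inside $C^*$. The sets $I_B\cup S_B$ are disjoint subsets of $I_C$, and the connected graphs $Q_B$ are disjoint from each other. Put
\[
U:=(I_C\cup S_C)\setminus\bigcup_BI_B.
\]
By \eqref{eq:deep} and Step~\ref{step:deep}, the set $U$ and all the graphs $Q_B$ lie within levels $i,\dots,i+W+g+r$.

By Theorem~\ref{thm:outer}, the subgraph of $G$ induced by these levels has a tree decomposition of width $O(W)$. For each $B$, add $S_B$ to all bags that meet $Q_B$. These bags form a subtree and $S_B\subseteq V(Q_B)$, so we still have a tree decomposition. As the graphs $Q_B$ are disjoint, each bag grows by a factor of at most $2r+1$.

Add $S_C$ to every bag and restrict all bags to $U$. Each $S_B$ now lies in a bag, and we attach there the decomposition of $H_a[I_B\cup S_B]$ given by induction. Attaching enlarges no bag, so the same width bound holds at every stage.

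Finally, apply this construction once more, with $V(H_a)$ in place of $I_C$, the empty set in place of $S_C$, the active rings $B$ of level $a$, and the levels $0,\dots,a+g+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each level is a cut level for at most one offset. By Lemma~\ref{lem:unsafe}, each edge is therefore free for at most $u$ offsets. In particular,
\[
W\ge|\Al|\ge W-2u\ge u/\eps,
\]
which gives (i) and the size of the list. Properties (ii) and (iii) are Lemmas~\ref{lem:avoid} and~\ref{lem:tw}.

Condition \eqref{eq:calm} needs to be tested only for $D\le\beta\log_2d$ and $i\le d+\beta\log_2d$. Each iteration of the while loop takes one maximum flow computation and deletes a vertex. Hence the running time is polynomial.
\end{proof}

\section{Proof for the lower bound}\label{s:lower}

We use recursive edge substitution, as in the self-improvement argument of~\cite{kmr}.

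\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an even integer $m\ge\max\{4,1/\eps\}$. Let $\Gamma_0$ be a single edge, whose ends are its terminals. Obtain $\Gamma_{j+1}$ from the $m\times m$ grid by replacing each of its $2m(m-1)$ edges with a copy of $\Gamma_j$. Two opposite corners of the grid are the new terminals. Let $G:=\Gamma_k$ with $k:=\lceil8\eps m\rceil$, and let $s,t$ be its terminals. This graph is planar, and each edge lies on an \st\ path. Moreover, $d=(2m(m-1))^k$, so $\kappa=\Theta(m\log m)$.

By (i), some pair $(H,F)$ in the list has $|F|\le\eps d$. Call a copy of $\Gamma_j$ in the construction \emph{alive} if it has an edge outside $F$. By (ii), some \st\ path in $H$ uses that edge. Hence $H$ contains a path within the copy that joins its two terminals.

Suppose that the treewidth of $H$ is less than $m/2$. Then every copy of $\Gamma_{j+1}$ has at least $m/2$ copies of $\Gamma_j$ that are not alive. Otherwise $m/2$ rows and $m/2$ columns would be entirely alive, and $H$ would contain a subdivided grid of side $m/2$, which has treewidth $m/2$.

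At each stage of the recursion, at most a $1-1/(4m)$ fraction of the copies is therefore alive. The fraction of edges outside $F$ is at most
\[
\Big(1-\frac1{4m}\Big)^k\le e^{-2\eps}<1-\eps,
\]
a contradiction. So $H$ has treewidth at least $m/2=\Omega(\kappa/\log\kappa)$.
\end{proof}

\section{Proof for the regret bound}\label{s:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each round takes $O(d^2)$ circuit evaluations and one pseudo-inversion, which gives the time bound. For $T<4d^3$, the regret bound follows from $\overline{\mathrm R}_T(X)\le2T$. Assume from now on that $T\ge4d^3$.

Let $U:=\E_{Y\sim\nu}[\ib_Y\ib_Y^\top]$. Both $U$ and $P_\tau$ have the span of $\{\ib_Y\mid Y\in\Fl_\eps\}$ as their range, and $P_\tau\succeq\gamma_\tau U$. The spanner property gives $\ib_Y^\top U^+\ib_Y\le4d^2$ for $Y\in\Fl_\eps$. By the Cauchy--Schwarz inequality, $\eta_\tau|\lbh_\tau^\top\ib_Y|\le1$.

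Let $\mathbf x_\tau:=\E_{Y\sim q_\tau}[\ib_Y]$. Under the last condition, exponential weights with non-increasing rates satisfy, for every $X'\in\Fl_\eps$,
\begin{equation}\label{eq:hedge}
\sum_{\tau=1}^T\lbh_\tau^\top(\mathbf x_\tau-\ib_{X'})\le\frac{\ln|\Fl_\eps|}{\eta_T}+\sum_{\tau=1}^T\eta_\tau\,\E_{Y\sim q_\tau}\big[(\lbh_\tau^\top\ib_Y)^2\big];
\end{equation}
see the proof of~\cite[Lemma~2]{sakaue}.

Condition on the past and on $\lb_\tau$. For $Y\in\Fl_\eps$, the mean of $\lbh_\tau^\top\ib_Y$ is $\lb_\tau^\top P_\tau P_\tau^+\ib_Y=\lb_\tau^\top\ib_Y$. Since $q_\tau\le2p_\tau$, the second moment in \eqref{eq:hedge} is at most $2\,\ib_{X_\tau}^\top P_\tau^+\ib_{X_\tau}$, which has mean at most $2d$. The mean of $c_\tau$ is at most $\lb_\tau^\top\mathbf x_\tau+2\gamma_\tau$. Therefore
\[
\overline{\mathrm R}_T(X')\le\frac{\ln|\Fl_\eps|}{\eta_T}+\sum_{\tau=1}^T(2d\eta_\tau+2\gamma_\tau)=O\big(d^{3/2}\sqrt T\big).
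\]

Given $X\in\Fl$, average this bound over $X'=X^a$ with $a\in\Al$. By \eqref{eq:close}, the entries of $|\Al|^{-1}\sum_a\ib_{X^a}-\ib_X$ lie in $[-\eps,0]$ on $X$ and in $[0,\eps]$ elsewhere. Its inner product with $\lb_\tau$ is thus at most $\eps\big(\sum_{e\in X}\ell_{\tau,e}^-+\sum_{e\notin X}\ell_{\tau,e}^+\big)$. Summing over $\tau$ and taking expectations completes the proof.
\end{proof}

\end{document}
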